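# Unbiased Belief Formation with Finitely Many States of Mind

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent weighs two theories using conditionally i.i.d. signals. She has $m$ states of mind, perceives the likelihood ratio of each signal, and uses one mental process for all problems. Call the process unbiased if, in every problem, she is more likely to side with the true theory than with the false one. No deterministic process is unbiased, but some random ones are. In a given problem and under a given theory, the supremum of the odds of being right over unbiased processes is exactly $\kappa^{m-1}$, for an explicit index $\kappa$. One family of unbiased processes with $2m-1$ states approaches these odds in the long run, in every problem and under both theories at once, and no fewer states will do. When likelihood ratios are bounded, unbiased processes can approach the Hellman–Cover optimum if and only if informative signals take just two likelihood ratios. For bounded likelihood ratios and odd $m$, I also find the order of the best advantage over guessing at every expected horizon. With three theories unbiased processes still exist, but weak evidence about the third can leave them almost unable to separate the other two.

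> *A wise man, therefore, proportions his belief to the evidence.*
> David Hume

## 1 Introduction

Limited memory is a common explanation for persistent false beliefs. Compte and Postlewaite (2012) give a sharp version of the argument. An agent has a few states of mind, and one rule for moving among them must serve for many problems. She gains by disregarding weak evidence. She then meets a problem in which all the evidence against some theory is weak, and she comes to believe that theory whether or not it is true.

An example shows the difficulty. Irene wonders whether the local dowser has a gift. If he does, four of his wells in ten strike water, and otherwise one in ten. A hit is strong evidence for the gift, and a miss is weak evidence against it. If Irene counts hits against misses, she tends to reject the gift even when it is real. If she disregards the misses, she accepts it even when it is not. A rule fitted to these numbers would serve her well, but her next problem will have other numbers.

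Could any finite rule make her lean toward the truth in *every* problem, and how accurate could such a rule be?

Such rules exist. They must be random, and they cannot disregard all weak evidence (Proposition 1). Their accuracy has an exact limit. Each problem and theory has an index $\kappa$ such that an unbiased process with $m$ states is right with odds below $\kappa^{m-1}$, and this bound is sharp (Proposition 2).

The main result is that approaching the bound requires no knowledge of the problem. Put $2m-1$ states on a line. After a signal of strength $l$, let the agent step away from the center with probability roughly proportional to $l-1$, or toward it with probability proportional to $1-1/l$, according to the direction of the signal. Make the end states hard to leave. This process is unbiased at every date. In a long-run limit it beats every unbiased $m$-state process, in every problem and under both theories. The number $2m-1$ cannot be reduced (Proposition 3).

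The remaining results cover finite horizons, identify the problems in which unbiasedness costs nothing in the long run, and show what changes with three theories.

The benchmark is Hellman and Cover (1970), who find the best long-run accuracy of a process designed for one problem. The linear arrangement of states and the sticky ends are their ideas. Wilson (2014) studies optimal design for one problem with a random stopping date. The notion of bias used here, and the view that one process must serve many problems, come from Compte and Postlewaite (2012). Compte (2023) studies which problems mislead a process that records the direction of the evidence and censors weak signals.

The closest statistical work is Managoli and Prabhakaran (2026). They find the minimax error exponent for testing one convex set of distributions against another with finite memory, using moves whose probabilities depend on the signal. Here the two sets contain everything that could arise under each theory. They come arbitrarily close to each other, so the minimax error is $1/2$, and guarantees must be given problem by problem. Bounded substitutes for the log-likelihood ratio are familiar in robust estimation (Baraud, Birgé and Sart 2017). I know of no earlier work on the accuracy of finite-memory processes required to be unbiased in all problems.

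Section 2 presents the model. Section 3 compares unbiased processes, and Section 4 compares them with unrestricted ones. Section 5 contains extensions, and proofs are in the Appendix.

## 2 The model

*Problems.* There are two theories, $\theta=1,2$. Signals are i.i.d. given $\theta$, and each is identified with its likelihood ratio $L\in(0,\infty)$. A signal favors theory 1 if $L>1$ and theory 2 if $L<1$. Its *strength* is $l=\max\{L,1/L\}$.

A *problem* is a pair $f=(F_1,F_2)$ of distinct probability distributions on $(0,\infty)$ with $dF_1=L\,dF_2$. Discrete distributions are allowed. Writing $E_\theta$ for expectation under $F_\theta$, we have

$$E_1(1-1/L)=0,\qquad E_2(L-1)=0. \tag{1}$$

Conversely, a distribution not concentrated at 1 is the $F_1$ of some problem if it satisfies the first equation, and the $F_2$ of some problem if it satisfies the second. In every problem, both $L>1$ and $L<1$ have positive probability.

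*Mental processes.* A process has $m\ge2$ states and three ingredients:

- an initial distribution $\phi^0$;
- a stochastic matrix $T(L)$, measurable in $L$, giving the transitions after signal $L$;
- for each state $s$, a probability $\sigma(s)$ that the agent sides with theory 1.

The same ingredients are used in all problems. The process is *deterministic* if all entries of every $T(L)$ are 0 or 1. The processes of Compte and Postlewaite are deterministic.

The agent takes sides after $\tau$ signals. The date $\tau$ is independent of everything else, and $\Pr(\tau=t)=(1-\lambda)\lambda^{t-1}$ for $t\geq1$, with $\lambda\in[0,1)$. Its mean is $N=1/(1-\lambda)$. The *long run* means the limit $\lambda\to1$.

If signals have distribution $F$, let $M_F=\int T\,dF$. The final state then has distribution

$$\phi_F=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}\phi^0M_F^t,$$

and the agent sides with theory 1 with probability $P(F)=\sum_s\phi_F(s)\sigma(s)$.

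*Accuracy and bias.* The agent's *accuracies* are $a_1=P(F_1)$ and $a_2=1-P(F_2)$. Her *odds* of being right are $o_\theta=a_\theta/(1-a_\theta)$.

A process is *unbiased at $\lambda$* if $a_1>1/2$ and $a_2>1/2$ in every problem. It is *always unbiased* if this holds conditional on each value of $\tau$, and hence at every $\lambda$. If an undecided agent tosses a coin, $a_\theta>1/2$ says that she is more likely to lean toward the truth than away from it. This is Compte and Postlewaite's criterion, now imposed on all problems.

*The unrestricted benchmark.* Let $\underline L$ and $\overline L$ be the infimum and supremum of the support of $F_2$, and let $\gamma=\overline L/\underline L\in(1,\infty]$. Hellman and Cover (1970) show that the supremum of long-run average accuracy $(a_1+a_2)/2$ over all $m$-state processes is

$$H_m(f)=\frac{1}{1+\gamma^{-(m-1)/2}}.$$

Their processes depend on $f$. Call a problem *binary* if $L$ takes exactly two values other than 1.

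**Example 1:** Irene's problem is binary. A hit has $L=4$, a miss has $L=2/3$, and $\gamma=6$. Give her three states $(s_2,s_0,s_1)$, with $s_0$ undecided. If every signal moves her one step, her long-run distribution when the gift is real is $(9,6,4)/19$. If she ignores misses, she ends in $s_1$ under both theories.

Now let her follow a signal out of $s_0$ with probability $(l-1)/6$, and back into $s_0$ with probability $(1-1/l)/6$. Her long-run distribution is $(1,1,6)/8$ if the gift is real and $(6,1,1)/8$ if it is not. These functions of $l$ were not fitted to her problem.

*Ladders.* A *weight* is a bounded measurable function $h$ on $(1,\infty)$ with

$$1-1/l\le h(l)<l-1. \tag{2}$$

A *ladder* has states $0,\dots,k$. For each $s<k$ it specifies a constant $c_s>0$ and weights $h_s,h'_s$, with $c_sh_s\le1/2$ and $c_sh_s'\le1/2$. A signal of strength $l$ acts as follows.

- If it favors theory 1, it moves the agent from $s$ to $s+1$ with probability $c_sh_s(l)$.
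- If it favors theory 2, it moves her from $k-s$ to $k-s-1$ with probability $c_sh'_s(l)$.

Otherwise she stays put. She starts in the middle state, or uniformly in the two middle states. She sides with theory 1 above $k/2$, sides with theory 2 below it, and tosses a coin at $k/2$.

**Proposition 1:** *(i) Every ladder is always unbiased.*

*(ii) Suppose a process has the same transition matrix for two signals that favor the same theory and whose strengths satisfy*
$$\frac1{l-1}-\frac1{l'-1}>1.$$
*Then it is biased at every $\lambda$. In particular, this holds for every deterministic process, and for every process that ignores all signals of strength below some $1+\beta>1$.*

Proof: See Appendix.

The constant 1 in (ii) cannot be lowered, since $h(l)=1/(1+\lfloor 1/(l-1)\rfloor)$ is a weight. Part (ii) also shows that a deterministic process is biased even if it censors nothing.

## 3 Comparing unbiased mental processes

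*The objective.* Unbiasedness asks only that the agent beat a coin toss in each problem. I now ask how far this requirement limits her accuracy in any one of them.

### 3.1 The best possible odds

Define

$$\kappa_1=\frac{E_1(L-1)^+}{E_1(1-L)^+},\qquad \kappa_2=\frac{E_2(1/L-1)^+}{E_2(1-1/L)^+}.$$

Both lie in $(1,\infty]$. For instance, the numerator of $\kappa_1$ exceeds its denominator by $E_1L-1=E_2(L-1)^2>0$.

The index has a simple reading. A bet paying $L-1$ is fair under theory 2, and $\kappa_1$ is the ratio of its expected gain to its expected loss under theory 1.¹

**Proposition 2:** *Fix $m\ge2$, a problem and a theory $\theta$. At every $\lambda$, every $m$-state process that is unbiased at $\lambda$ satisfies*
$$o_\theta<\kappa_\theta^{\,m-1}.$$
*The bound is the supremum of the long-run odds $o_\theta$ over $m$-state ladders.*

Proof: See Appendix.

To see where the bound comes from, suppose $\kappa_1<\infty$. Multiply $F_1$ by $\kappa_1$ on $\{L<1\}$ and renormalize. The bet becomes fair, so the new distribution is what theory 2 generates in some other problem $f^*$. An agent with few states cannot distinguish the two situations well. Every $m$-state process, biased or not, satisfies

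$$a_1(f)\,a_2(f^*)\le\kappa_1^{m-1}\,\bigl(1-a_1(f)\bigr)\bigl(1-a_2(f^*)\bigr). \tag{3}$$

Odds above the bound in $f$ therefore force a superstition in $f^*$.

¹ Gain–loss ratios, and their duality with bounded changes of measure, are used in asset pricing by Bernardo and Ledoit (2000). The construction of $f^*$ is an instance of that duality.

### 3.2 One process for all problems

The ladders that approach the bound under one theory do little better than a coin under the other. To serve both theories, I use the two ends of the range (2) together. For $C\ge1$, let

$$h^C(l)=\frac{C(l-1)}{C+l-1}.$$

This is a weight bounded by $C$. It equals $1-1/l$ at $C=1$ and increases to $l-1$ as $C\to\infty$.

Let $R_C$ be the ladder with $2m-1$ states in which the agent follows a signal of strength $l$ with probability

- $h^C(l)/(2C)$ if the step leads away from the middle state;
- $(1-1/l)/(2C)$ if it leads toward the middle from a state that is not an end;
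- $(1-1/l)/(2C^2)$ if it leaves an end state.

**Proposition 3:** *Fix $m\ge2$.*

*(i) Each $R_C$ is always unbiased. In every problem and under both theories, its odds satisfy*
$$\lim_{C\to\infty}\ \lim_{\lambda\to1}\ o_\theta=\kappa_\theta^{\,m-1}.$$

*(ii) In a binary problem, no sequence of processes with fewer than $2m-1$ states, biased or not, approaches these two values together.*

Proof: See Appendix.

Suppose a rival designs an unbiased $m$-state process knowing the problem, the horizon, the prior and the cost of each kind of error. For large $C$, the long-run error probabilities of $R_C$ are lower than his under both theories. Doubling the number of states, which takes one more bit of memory, makes up for all of his knowledge.

The reason is that, for large $C$, the agent's walk on the false side of the ladder has almost no drift, by (1). On the true side, each step outward multiplies the long-run probability by almost $\kappa_\theta$. Both statements hold whatever the distribution of signals.

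### 3.3 Finite horizons

The process $R_C$ is slow when $C$ is large. At a given horizon a different process is optimal up to constants, provided strengths are bounded.

For odd $m\ge3$, let the states be the probabilities $0,\frac1{m-1},\dots,1$. Start at $1/2$, and set $\sigma(p)=p$. After each signal, apply Bayes' rule and round at random to a neighboring grid point, preserving the mean. Call this process *rounded Bayes*. Define

$$\Delta=E_2\frac{(L-1)^2}{L+1},\qquad V=E_2|L-1|,\qquad \rho=\min\Bigl\{1,\ N\Delta,\ \frac{(m-1)\Delta}{V}\Bigr\}.$$

These quantities do not change when the theories are interchanged.

**Proposition 4:** *Let $m\ge3$ be odd.*

*(i) Rounded Bayes is always unbiased. In every problem and at every $\lambda$, it has $a_\theta-\frac12\ge\rho/784$ for both $\theta$.*

*(ii) In a problem with strengths at most $\bar l$, every $m$-state process that is unbiased at $\lambda$ has $a_\theta-\frac12\le2\bar l^{\,2}\rho$ for both $\theta$.*

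Proof: See Appendix.

Suppose each signal points to the truth with probability $(1+\delta)/2$, for small $\delta$. Then $\rho=\min\{1,2N\delta^2,(m-1)\delta\}$. Simply following one signal gives an advantage of $\delta/2$ over guessing. An unbiased agent needs on the order of $1/\delta$ signals to match this, however many states she has.

## 4 Consequences of requiring unbiased beliefs

Compte and Postlewaite argue that bias is a by-product of good design under limited memory. For long-run accuracy with random transitions, whether this is so depends on the signals.

**Proposition 5:** *Fix $m\ge2$.*

*(i) There is one sequence of $m$-state ladders whose long-run accuracies $a_1$ and $a_2$ both converge to $H_m(f)$ in every binary problem $f$. Its weights are truncations of $\sqrt l-1/\sqrt l$.*

*(ii) If $f$ has bounded strengths and is not binary, there is $\eta>0$ such that, at every $\lambda$, every $m$-state process unbiased at $\lambda$ has $(a_1+a_2)/2\le H_m(f)-\eta$.*

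Proof: See Appendix.

Part (i) covers problems like Irene's, however lopsided the two signals are. Suppose nature draws a binary problem from any distribution, and the theories are equally likely. By dominated convergence, an unbiased process does almost as well in the long run as an agent who may redesign her $m$ states after learning the problem. An asymmetry between rare strong evidence and frequent weak evidence does not by itself make bias worthwhile.

Part (ii) supports their argument. Once informative signals have a third likelihood ratio, every process close enough to optimal for that problem is biased in another.

With unbounded strengths, $H_m(f)=1$. By Propositions 2 and 3, unbiased processes with $m\geq3$ states approach this value if and only if $\kappa_1=\kappa_2=\infty$, that is, $E_1L=E_2(1/L)=\infty$. Compte and Postlewaite's example, with densities $2x$ and $2(1-x)$, meets this condition.

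Normal signals with a common variance do not. If the means are one standard deviation apart, then $\kappa_1=\kappa_2\approx14.5$. An unbiased two-state agent errs more than 6% of the time, while an unrestricted two-state agent can make her long-run error as small as she likes. By (3), as that error tends to zero, her probability of holding the false theory in $f^*$ under theory 2 tends to one.

## 5 Discussion

I have judged a state of mind by the theory it leads the agent to endorse, with the same interpretation in all problems. Compte and Postlewaite's welfare comparisons concern an agent who chooses her action optimally for the problem at hand. The results here concern their notion of bias and do not bear on those comparisons.

For large $C$, the process $R_C$ reacts to confirming evidence of strength $l$ about $l$ times as readily as to disconfirming evidence of the same strength, in every decided state other than the ends. An observer of single transitions would diagnose confirmatory bias. Yet the agent leans toward the truth in every problem and at every date. Asymmetric updating therefore need not produce biased beliefs in the present sense.

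*Extensions.*

1\. Compte and Postlewaite note that with three theories, one theory may never be the best explanation of any single signal. This obstacle can be overcome, but another appears.

With $K$ theories, a signal is a vector $x\in(0,\infty)^K$ of likelihoods, defined up to scale. A problem consists of pairwise distinct distributions with $dF_j=(x_j/x_i)\,dF_i$. Each state of mind specifies a lottery over theories, and $P_j(F)$ is the probability of endorsing $j$. Unbiasedness means that $P_i(F_i)>P_j(F_i)$ for all $j\ne i$, in every problem.

For $K=3$ and $\xi,\delta\in(0,1)$, let $f^{\xi,\delta}$ be the problem with the four signals

$$(1,1,1+\delta),\quad(1,1,1-\delta),\quad(1+\xi,1-\xi,1),\quad(1-\xi,1+\xi,1).$$

Their probabilities under theory $i$ are proportional to $x_i$ times $1,1,\delta^3,\delta^3$ respectively.

**Proposition 6:** *(i) For every $K\ge2$, there is an always unbiased process with $K$ states.*

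*(ii) Let $K=3$, and fix $m$, $\xi\in(0,1)$ and $\eta>0$. For all sufficiently small $\delta$ and every $\lambda$, every $m$-state process unbiased at $\lambda$ has $|P_j(F_i)-1/3|<\eta$ for all $i,j$ in the problem $f^{\xi,\delta}$.*

Proof: See Appendix.

If theory 3 were not under consideration, this problem would be binary. Three states would then give long-run odds approaching $\bigl(\frac{1+\xi}{1-\xi}\bigr)^2$, whatever $\delta$ is. With theory 3 present, frequent weak evidence about it prevents an unbiased agent from using even nearly conclusive evidence about the other two.

2\. For non-binary problems I have not determined the exact trade-off between $o_1$ and $o_2$ at a fixed number of states. For odd $m$, Propositions 2 and 3 place the supremum of $\min\{o_1,o_2\}$ over unbiased processes between $\kappa^{(m-1)/2}$ and $\kappa^{m-1}$, where $\kappa=\min\{\kappa_1,\kappa_2\}$. The lower value is exact in binary problems.

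## 6 Appendix

Throughout, $n=m-1$. Interchanging the theories replaces $L$ by $1/L$ and turns ladders into ladders, so symmetric claims are proved for $\theta=1$ only.

I use the Markov chain tree theorem: if a finite stochastic matrix $Q$ has a unique stationary distribution, the probability of state $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the entries of $Q$ along the edges. These sums are not all zero. The use of this theorem in finite-memory inference is due to Leighton and Rivest (1986).

**Lemma 1:** *Fix $\lambda$ and an $m$-state process, with any number of theories. There are bounded measurable functions $\alpha_j\ge0$ of $n$ signals such that, for every signal distribution $F$, theory $j$ is endorsed with probability*
$$\frac{A_j(F)}{\sum_iA_i(F)},\qquad\text{where } A_j(F)=\int\alpha_j\,dF^{\otimes n}.$$
*The denominator is positive.*

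Proof: Let $Q_F=\lambda M_F+(1-\lambda)\mathbf 1\phi^0M_F$, where $\mathbf 1$ is a column of ones. A probability vector $\phi$ is stationary for $Q_F$ if and only if $\phi(I-\lambda M_F)=(1-\lambda)\phi^0M_F$. The unique solution is $\phi_F$.

Each entry of $Q_F$ is the integral against $F$ of a fixed function with values in $[0,1]$, and each spanning tree has $n$ edges. Weight the tree sum of each state by the probability of endorsing $j$ there, and add. ∎

Two consequences will be used. First, equivalent distributions have $A_j(F)=0$ for the same $j$. Second, if $dG=w\,dF$ with $0<c\le w\le c'$, then $c^nA_j(F)\le A_j(G)\le c'^nA_j(F)$. Hence

$$A_1(F)A_2(G)\le(c'/c)^nA_2(F)A_1(G). \tag{4}$$

Taking $F=F_1$ and $G=F_2$ recovers Hellman and Cover's inequality at every $\lambda$: if both odds are positive and $\gamma<\infty$, then

$$o_1o_2\le\gamma^{m-1}. \tag{5}$$

**Proof of Proposition 1.**

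(i) Let $u_s$ and $d_s$ be the probabilities under $F_1$ of moving up and down from $s$, with $u_k=d_0=0$. For $s<k$, let $g_s(L)$ equal $h_s(L)$ if $L>1$, $-h'_s(1/L)$ if $L<1$, and 0 if $L=1$. By (2), $g_s(L)\ge1-1/L$, strictly when $L<1$. By (1),

$$u_s-d_{k-s}=c_sE_1g_s>0\qquad(s<k). \tag{6}$$

Let $M=M_{F_1}$, and let $M'$ be its mirror image under $s\mapsto k-s$. For a function $v$ on states, put $\nabla v(s)=v(s+1)-v(s)$ for $0\le s<k$, and $\nabla v(-1)=\nabla v(k)=0$. Then

$$\nabla(Mv)(s)=(1-u_s-d_{s+1})\nabla v(s)+u_{s+1}\nabla v(s+1)+d_s\nabla v(s-1)\qquad(s<k),$$

$$(M-M')v(s)=(u_s-d_{k-s})\nabla v(s)+(u_{k-s}-d_s)\nabla v(s-1).$$

Up and down moves follow disjoint sets of signals, so $u_s+d_{s+1}\le1/2$. Let $s^*=\lfloor k/2\rfloor$. The first identity shows by induction that every $M^j\sigma$ is nondecreasing, with $\nabla(M^j\sigma)(s^*)>0$. The second identity and (6) then give $(M-M')M^j\sigma\ge0$, strictly at $s^*$. Since $\phi^0(s^*)>0$, for every $t\geq1$,

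$$\phi^0(M^t-M'^t)\sigma=\sum_{j=0}^{t-1}\phi^0M'^j(M-M')M^{t-1-j}\sigma>0.$$

By reflection, $\phi^0M'^t\sigma=1-\phi^0M^t\sigma$. Hence $\phi^0M^t\sigma>1/2$.

(ii) Suppose $T(l)=T(l')$. The condition on the strengths says that $b=(l-1)/(1-1/l')$ is less than 1. Choose $q\in(0,1)$ with $q(l-1)=(1-q)(1-b)$. Let $G$ put masses $q,1-q$ on $l,b$, and let $G'$ put the same masses on $l',b$.

Then $\int(L-1)\,dG=0$. Dividing the equation for $q$ by $b$ gives $\int(1-1/L)\,dG'=0$. So $G$ is the $F_2$ of one problem and $G'$ is the $F_1$ of another. Unbiasedness requires $P(G)<1/2<P(G')$, which is impossible because $M_G=M_{G'}$.

Any two of the strengths $1+1/(2j)$, $j\ge1$, satisfy the condition. A deterministic process has finitely many transition matrices, so it treats two of them alike. So does a process that ignores all weak signals. ∎

For the next proofs, consider the ladder on $0,\dots,n$ with weights $h_s=h$ and $h_s'=h'$ bounded by $C\geq1$, with $c_0=1/(2C^2)$, and with $c_s=1/(2C)$ for $s>0$. Call it the *uniform ladder* for $(h,h',C)$. By detailed balance, its long-run distribution under $F_1$ is proportional to

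$$(C,\ r,\ r^2,\dots,r^{n-1},\ Cr^n),\qquad r=\frac{E_1[h(L);\,L>1]}{E_1[h'(1/L);\,L<1]}. \tag{7}$$

If $C\to\infty$ and $r\to r^*\in(1,\infty]$, its long-run odds $o_1$ tend to $(r^*)^n$.

**Proof of Proposition 2.**

Suppose $\kappa_1<\infty$. Let $dG=w\,dF_1$, where $w=c$ on $\{L\ge1\}$, $w=c\kappa_1$ on $\{L<1\}$, and $c$ normalizes. Then

$$\int(L-1)\,dG=c\,\bigl[E_1(L-1)^+-\kappa_1E_1(1-L)^+\bigr]=0.$$

So $G$ is the $F_2$ of a problem $f^*$. Inequality (4) with $F=F_1$ is (3). Unbiasedness gives $a_2(f^*)>1/2$, and hence $o_1<\kappa_1^n$.

If $\kappa_1=\infty$, unbiasedness gives $A_2(F_2)>0$. Hence $A_2(F_1)>0$ and $o_1<\infty$.

For sharpness, take the uniform ladder for $(h^C,h^1,C)$. Its ratio in (7) is

$$r_C=\frac{E_1[h^C(L);\,L>1]}{E_1(1-L)^+},$$

which increases to $\kappa_1$ by monotone convergence. ∎

**Proof of Proposition 3.**

(i) The process $R_C$ is the ladder on $0,\dots,2n$ with $h_s=h_s'=h^1$ for $s<n$ and $h_s=h_s'=h^C$ for $s\ge n$. Its constants are $c_0=1/(2C^2)$ and $c_s=1/(2C)$ otherwise. It is always unbiased by Proposition 1.

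Let $r_C$ be as above, and put

$$r'_C=\frac{E_1[h^C(1/L);\,L<1]}{E_1(1-1/L)^+}.$$

By (1), $E_1(1/L-1)^+=E_1(1-1/L)^+$, so $r'_C$ increases to 1.

Normalize the stationary mass of the middle state under $F_1$ to 1. By detailed balance, states $n+j$ and $n-j$ have masses $r_C^j$ and $(r'_C)^j$ for $0<j<n$. The two ends have masses $Cr_C^n$ and $C(r'_C)^n$. Thus

$$\lim_{\lambda\to1}o_1=\frac{\frac12+\sum_{j=1}^{n-1}r_C^j+Cr_C^n}{\frac12+\sum_{j=1}^{n-1}(r'_C)^j+C(r'_C)^n}\ \ge\ \frac{C}{C+n}\,r_C^n.$$

If $\kappa_1<\infty$, the fraction tends to $\kappa_1^n$. If $\kappa_1=\infty$, the lower bound tends to infinity. Since $R_C$ treats the theories symmetrically, the same holds for $\theta=2$.

(ii) In a binary problem, (1) gives $F_2(\{\overline L\})(\overline L-1)=F_2(\{\underline L\})(1-\underline L)$. Call this number $z$. Then $\kappa_1=\overline Lz/(\underline Lz)=\gamma$, and likewise $\kappa_2=\gamma$. By (5), a process with $m'<2m-1$ states has

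$$\min\{o_1,o_2\}\le\gamma^{(m'-1)/2}\le\gamma^{m-3/2}<\gamma^{m-1}. \qquad ∎$$

**Proof of Proposition 4.**

(i) Work under $F_1$. From a state $p\in(0,1)$, Bayes' rule gives $\hat p=pL/Y$, where $Y=pL+1-p$. Hence $\hat p-p=p(1-p)(L-1)/Y$. Let $p'$ be the rounded value. Using $L=Y+(1-p)(L-1)$ and (1),

$$E_1(p'-p)=p(1-p)\,E_2\frac{L(L-1)}{Y}=p(1-p)^2\,E_2\frac{(L-1)^2}{Y}>0.$$

States 0 and 1 are absorbing. The expected state therefore exceeds $1/2$ at every date $t\ge1$, and the process is always unbiased.

Let $J=(1/4,3/4)$. For $p\in J$, we have $(L+1)/4\le Y\le3(L+1)/4$ and $3/64\le p(1-p)^2\le1/4$. So

$$\Delta/16\le E_1(p'-p)\le\Delta.$$

Also $|\hat p-p|\le|L-1|/(L+1)$, which gives $E_1|\hat p-p|\le V$ and $E_1(\hat p-p)^2\le\Delta$.

The variance added by rounding is at most $1/n$ times the distance from $\hat p$ to the grid. It is therefore at most $|\hat p-p|/n$. It follows that, for $p\in J$,

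$$E_1\bigl[(p'-\tfrac12)^2-(p-\tfrac12)^2\bigr]\le2\Delta+V/n.$$

Let $\zeta$ be the first date at which the state is outside $J$, and let $X=E_1\min\{\zeta,\tau\}$. Summing expected increments gives

$$a_1-\tfrac12\ge\frac{\Delta X}{16},\qquad \frac{\Pr(\zeta\le\tau)}{16}\le(2\Delta+V/n)X.$$

Since $\tau$ is geometric and independent of $\zeta$,

$$\Pr(\tau\le\zeta)=(1-\lambda)\sum_{t\ge0}\Pr(\tau>t)\Pr(\zeta>t)=X/N.$$

Adding the two probabilities yields $1\le(32\Delta+16V/n+1/N)X\le49\Delta X/\rho$. Hence $a_1-\frac12\ge\rho/784$.

(ii) Let $\chi=E_1L-1=E_2(L-1)^2$, so that $\chi\le2\bar l\Delta$. Also $E_1(1-L)^+=E_2[L(1-L)^+]\ge V/(2\bar l)$. Since $o_1>1$, Proposition 2 gives

$$a_1-\tfrac12\le\tfrac14\log o_1\le\tfrac n4(\kappa_1-1)=\frac{n\chi}{4E_1(1-L)^+}\le\bar l^{\,2}\,\frac{n\Delta}{V}.$$

For the horizon, I use a contamination argument in the spirit of Bahadur and Savage (1956). Fix $b\in(0,1)$. Let $G$ mix $F_1$ with a mass $\varepsilon$ at $b$, where $(1-\varepsilon)\chi=\varepsilon(1-b)$. Then $\int(L-1)\,dG=0$, so $P(G)<1/2$.

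Signals from $F_1$ and $G$ can be coupled so that the first $\tau$ of them differ with probability at most $N\varepsilon$. Hence $a_1-\frac12\le N\chi/(1-b)$. Letting $b\to0$ gives $a_1-\frac12\le2\bar lN\Delta$. Together with $a_1\le1$, the two bounds prove the claim. ∎

**Proof of Proposition 5.**

(i) Use the uniform ladder with $h=h'=\min\{\sqrt l-1/\sqrt l,\ C\}$, which satisfies (2). In a binary problem the truncation is inactive for large $C$. With $z$ as in the proof of Proposition 3, the ratio in (7) is then

$$r=\frac{z\sqrt{\overline L}}{z\sqrt{\underline L}}=\sqrt\gamma .$$

So the long-run odds $o_1$ tend to $\gamma^{n/2}$, and by symmetry so do the odds $o_2$.

(ii) Suppose the claim fails. Then there is a sequence of processes, each unbiased at its own $\lambda$, with $\liminf(a_1+a_2)/2\ge H_m(f)$. Accuracy is a concave function of log odds on $[0,\infty)$, so

$$\frac{a_1+a_2}2\le\frac1{1+(o_1o_2)^{-1/2}}.$$

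With (5), this forces $o_1o_2\to\gamma^n$.

For each process, define probability measures $\mu_j$ on $[\underline L,\overline L]^n$ by $d\mu_j=\alpha_j\,dF_2^{\otimes n}/A_j(F_2)$. Unbiasedness makes both denominators positive. Then

$$o_1o_2=\frac{\int\prod_iL_i\,d\mu_1}{\int\prod_iL_i\,d\mu_2}.$$

The numerator is at most $\overline L^n$ and the denominator is at least $\underline L^n$, so each converges to its bound. Thus $\mu_1$ converges weakly to the point mass at $(\overline L,\dots,\overline L)$, and $\mu_2$ to the point mass at $(\underline L,\dots,\underline L)$.

Since $f$ is not binary, we may assume, after interchanging the theories if necessary, that $F_2$ gives positive mass to $(1,\overline L)$. Let

$$w(L)=1/L+c\,(L-1)^+(\overline L-L).$$

By Jensen's inequality, $E_2(1/L)>1$ and $E_2(1/L^2)\ge[E_2(1/L)]^2$. So $E_2[(1-1/L)w]$ is negative at $c=0$. It is affine in $c$ with positive slope, so we can choose $c>0$ to make it zero.

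The distribution $G$ proportional to $w\,dF_2$ is then the $F_1$ of some problem, and

$$\frac{A_1(G)}{A_2(G)}=\frac1{o_2}\cdot\frac{\int\prod_iw(L_i)\,d\mu_1}{\int\prod_iw(L_i)\,d\mu_2}.$$

The first factor is below 1. The second tends to $(w(\overline L)/w(\underline L))^n=\gamma^{-n}<1$. So eventually $P(G)<1/2$, contradicting unbiasedness. ∎

**Proof of Proposition 6.**

(i) Order the coordinates of the signal as $x_{(1)}\le\dots\le x_{(K)}$. Give the corresponding theories the scores

$$y_{(1)}=0,\qquad y_{(r+1)}=y_{(r)}+1-x_{(r)}/x_{(r+1)}.$$

The scores lie in $[0,K-1]$. Let $\bar y$ be their mean. After each signal, whatever the current state, move to state $i$ with probability $1/K+(y_i-\bar y)/K^2$. In state $i$, endorse theory $i$.

For numbers $b_r\in(0,1]$, we have $1-\prod b_r\le\sum(1-b_r)\le-\log\prod b_r$. So if $x_i\ge x_j$, then $y_i-y_j\ge1-x_j/x_i$. If $x_i<x_j$, then

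$$y_i-y_j\ge-\log(x_j/x_i)>1-x_j/x_i.$$

The second case has positive probability because $F_i\ne F_j$. Hence $E_i(y_i-y_j)>E_i(1-x_j/x_i)=0$, which is unbiasedness at every date.

(ii) I first claim that an unbiased process has $A_i(F)\ge A_j(F)$ for all $j$ whenever $F$ is a distribution with full support on the four signals and

$$I_{ji}:=\int(x_j/x_i-1)\,dF\le0\quad\text{for all }j.$$

To see this, mix $F$ with a mass $\varepsilon$ at the signal whose coordinates are $x_j=1-(1-\varepsilon)I_{ji}/\varepsilon$. These coordinates are positive, and $x_i=1$. Under the mixture every $x_j/x_i$ has mean one, so the mixture is the $F_i$ of a problem. Apply unbiasedness and let $\varepsilon\to0$. The functions $\alpha_j$ are bounded, so the claim follows. By homogeneity, $F$ need not be normalized.

For $t,e\in(-1,1)$, let $F(t,e)$ put masses $1+e$, $1-e$, $\delta^3(1+t)$, $\delta^3(1-t)$ on the four signals. The distributions in $f^{\xi,\delta}$ are proportional to $F(\xi,0)$, $F(-\xi,0)$ and $F(0,\delta)$. Direct computation gives

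$$I_{21}=\frac{4\xi\delta^3(\xi-t)}{1-\xi^2},\qquad I_{31}=2e\delta+\tfrac12I_{21},\qquad I_{13},\,I_{23}=\frac{2\delta(\delta-e)}{1-\delta^2}\pm2\xi t\delta^3.$$

Write $B_j(t)=A_j(F(t,0))$. The claim with $e=0$, and its mirror image, give

$$B_1\ge B_3\ \text{ on }[\xi,1),\qquad B_2\ge B_3\ \text{ on }(-1,-\xi]. \tag{8}$$

If $\delta<1/2$ and $e=2\delta$, then $I_{13}$ and $I_{23}$ are negative for every $t$. Moreover,

$$(1-|e|)^nB_j(t)\le A_j(F(t,e))\le(1+|e|)^nB_j(t). \tag{9}$$

The claim therefore gives

$$(1+2\delta)^nB_3\ge(1-2\delta)^nB_j\ \text{ on }(-1,1),\qquad j=1,2. \tag{10}$$

Suppose (ii) fails along a sequence of processes and horizons with $\delta\to0$. By Lemma 1, each $B_j$ is a nonnegative combination of the polynomials $(1+t)^r(1-t)^s$ with $r+s\le n$. Rescale $A_1,A_2,A_3$ by a common factor so that all these coefficients sum to one. Pass to a subsequence along which the coefficients converge. The limits $B_j^*$ are polynomials whose sum is positive on $(-1,1)$.

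By (10), $B_3^*\ge B_1^*$ and $B_3^*\ge B_2^*$ on $(-1,1)$. With (8), each of $B_1^*$ and $B_2^*$ equals $B_3^*$ on an interval, and hence everywhere. Evaluating at $t=\xi,-\xi,0$ and using (9), every $P_j(F_i)$ tends to $1/3$. This is a contradiction. ∎
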